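# Online Model Aggregation for V2V-Enhanced Federated Learning Has Competitive Ratio $n^{1-o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vehicular federated learning (VFL) converges faster when more local updates enter each aggregation. Vehicle-to-vehicle (V2V) relays can raise this number by merging updates on the way to the roadside unit (RSU). If future contacts are known, one packet per contact delivers the exact sum of all $n$ updates that can reach the RSU. In this paper, we show that almost none of this gain can be guaranteed online. For every $\varepsilon>0$, we construct contact patterns with a constant number of hops on which every online protocol delivers the information of at most $n^\varepsilon$ updates, even with $n^{c(\varepsilon)}$ bits per contact. The protocol may use replication, randomization, arbitrary nonlinear coding and unlimited control messages. We also locate where the loss begins. Two hops cause no loss. With three hops and $s$ packets per contact, the best guarantee of linear coding is $\sqrt{ns}$ updates up to logarithmic factors, in every model dimension.

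## I. Introduction

In VFL, source vehicles (SOVs) compute local updates and an RSU averages them. Yan *et al.* [1] bound the training loss in terms of the number of updates aggregated per round. They increase this number by letting opportunistic vehicles (OPVs) relay the uploads, and they compare their online scheduler with one that knows the future.

In that framework every update is delivered separately, although the RSU needs only the sum. If vehicles store, carry and add updates, the relaying load no longer grows with the number of SOVs. With known contacts, every update that has a route to the RSU can then be aggregated. For the reverse task of distributing the global model, knowledge of the future is unnecessary, because flooding is optimal. It is natural to ask whether aggregation also has a nearly optimal online protocol.

The obstacle is double counting. A vehicle does not know which of its neighbors will reach the RSU, so it must replicate its data. The copies enter different partial sums, and shared updates then receive too much weight. Coding might repair this, for example by forwarding a few shared updates and subtracting them later. We prove that in general it cannot. Our contributions are the following.

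- We prove that no online protocol with $n^{o(1)}$ bits per contact can guarantee the information of more than $n^{o(1)}$ out of $n$ reachable updates. The optimal competitive ratio is therefore $n^{1-o(1)}$. The bound is information-theoretic. Given enough OPVs, it holds even if every contact except the last is known in advance.
- We give an online protocol that aggregates all updates within two hops, and $\Omega(n^{1/(H-1)})$ updates within $H$ hops. For three hops we prove a converse that matches up to logarithmic factors, for all linear codes, rates and model dimensions.
- We introduce a hardness amplification for aggregation networks. A hierarchy of shared sources turns a network that passes $b^{1/r}$ of its $b$ updates into one with exponent at most $1/(r+1/2)$.

Section II reviews earlier work. Sections III and IV give the model and the problem. Section V presents the results and the construction, and Section VI concludes. The longer proofs are in the appendices.

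## II. Related Works

Scheduling for VFL under mobility has been studied with complete uploads [1] and with progressive uploads [2]. Relays that merge updates are surveyed in [3]. Sums can be communicated efficiently over known networks [4], and random linear network coding achieves optimal multicast without knowledge of the topology [5].

Online aggregation in dynamic graphs was studied by Cornejo, Gilbert and Newport [6] and by Bramas, Masuzawa and Tixeuil [7]. Our contact model follows theirs. Their impossibility results assume that data cannot be replicated, which excludes duplicate-insensitive sketches [8] and gossip [9]. Communication lower bounds for sums are known for directed networks [10] and under node failures [11]. They concern a prescribed sum on worst-case inputs. A learner has an easier task, since it may discard or reweight updates. For example, the larger of two overlapping sums already contains half of the updates.

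The closest work in spirit is that of Dasaratha and He [12]. They show that unobserved common predecessors confound Bayesian agents, and they measure the loss by counting signals. We use the same source of confounding. Their bounds, like recent bounds for networked regression [13], concern a prescribed message rule. Ours hold for every rule. To our knowledge, no converse of this kind was known.

Several tools are borrowed. Bounding Fisher information under bit constraints follows [14]. Fixing a few coordinates to make the rest nearly uniform is in the spirit of [15]. Appendix G adapts the leverage-score symmetry argument of [16].

## III. System Model

### A. VFL Model

In each round, SOV $m\in\{1,\dots,n\}$ holds an update $X_m\in\mathbb R^d$. The updates are i.i.d. with an unknown mean $\theta$, which the RSU must estimate. OPVs hold no data. All vehicles have unlimited memory and computation, and both shared and private randomness.

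### B. Communication Model

Time is slotted. In a *contact*, one vehicle sends data to another vehicle or to the RSU. Each party has at most one contact per slot. A *journey* with $H$ hops is a path of $H$ contacts, in increasing slots, that ends at the RSU.

The two parties of a contact may also exchange unlimited control information, provided that it does not depend on the values of the updates. Thus they may share identities, coding coefficients and complete contact histories. An *online* protocol uses only what has reached a vehicle through its contacts. The contact sequence is chosen independently of the protocol's randomness. We consider two classes of protocols.

1) *$B$-bit protocols.* Each data message has $B$ bits and is an arbitrary function of the sender's knowledge. For this class the coordinates of $X_m$ are independent signs, with $\theta\in[-\frac12,\frac12]^d$. A *packet*, meaning a sum of distinct updates, takes $d\lceil\log_2(2n+1)\rceil$ bits.

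2) *Linear protocols of rate $s$.* Each data message consists of $sd$ real linear measurements of the sender's data, so it can hold $s$ packets. The coefficients do not depend on the data, and they may mix coordinates. For this class $X_m\sim\mathcal N(\theta,I_d)$.

## IV. Problem Formulation

### A. Convergence Analysis

Let $I(\theta)$ be the Fisher information matrix of the data received by the RSU, given the contacts and the protocol's randomness. The *effective number of updates* is

$$N(\theta)=\tfrac1d\operatorname{tr}I(\theta).$$

If the RSU receives $j$ updates, or their sum, then $N(0)=j$. So $N$ extends the objective of [1] to coded messages. It also limits every training algorithm.

**Lemma 1.** *Let $F(w)=\frac12\mathbb E\|w-X\|^2$, where $X$ has independent sign coordinates with mean $\theta$. Suppose each round uses fresh samples and has $\mathbb E N(\theta)\le N^*$ for all $\theta$, given the earlier rounds. Then for every output $w_T$ after $T$ rounds there is a $\theta$ with*

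$$\mathbb E F(w_T)-\min F\ \ge\ \frac{d}{2(TN^*+4\pi^2)}.$$

*Proof:* See Appendix A. □

Averaging all $n$ samples in each round gives excess loss at most $d/(2Tn)$.

### B. Problem Formulation

Let $\mathrm{OPT}$ be the number of SOVs that have a journey. No other SOV can influence the RSU. The following convergecast argument is standard [7].

**Proposition 1.** *With known contacts, one packet per contact delivers the exact sum of all $\mathrm{OPT}$ updates.*

*Proof:* Each vehicle transmits only in its last contact that begins a journey. It sends the sum of its own update, if any, and everything it has received. The receiver is the RSU or has a later such contact. Hence every reachable update arrives exactly once. □

The *competitive ratio* of an online protocol is the worst-case value of $\mathrm{OPT}/\mathbb E N(0)$. Ratio $n$ is trivial: in each contact, forward any one update that the sender holds. The problem is whether an online protocol can do substantially better.

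## V. Limits of Online V2V Aggregation

### A. Main Results

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $H$ such that the following holds for all large $n$. There is a distribution on contact sequences with $n$ SOVs and at most $n^3$ OPVs such that:*

1. *every SOV has a journey of at most $H$ hops, so $\mathrm{OPT}=n$;*
2. *every online $B$-bit protocol with $B\le n^c$ has $\mathbb E N(\theta)\le n^\varepsilon$ for all $\theta$.*

*If the number of OPVs is unrestricted, the same holds for a distribution in which only the last contact is random.*

*Proof:* See Appendix F. □

By Lemma 1, the optimal training error $O(d/(Tn))$ with known contacts becomes $\Omega(d/(Tn^\varepsilon))$ online. The number of hops must grow as $\varepsilon\to0$, as the next result shows.

**Proposition 2.** *Given $n$, $H\ge2$ and an integer $s$ with $3\le s\le n$, there is an online protocol with $s$ packets per contact that has the following property. If $n$ SOVs have journeys of at most $H$ hops, the RSU obtains the exact sum of a set of updates of expected size at least*

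$$\frac{s-2}{32}\Big(\frac n{s-2}\Big)^{1/(H-1)}.$$

*For $H=2$ it obtains the sum of all $n$ updates.*

*Proof:* See Appendix B. □

**Theorem 2.** *For all integers $n\ge16$, $1\le s\le n$ and $d\ge1$, there is a distribution on contact sequences, with at most $2^{n+1}$ OPVs, in which every SOV has a three-hop journey and every online linear protocol of rate $s$ has*

$$\mathbb E N=O\big(\sqrt{ns}\,\log^5 n\big).$$

*The implied constant is absolute.*

*Proof:* See Appendix G. □

Thus Proposition 2 is optimal among linear protocols for three hops, up to logarithmic factors. The next three subsections develop the construction for Theorem 1.

### B. Merge Graphs

A *merge graph* is a layered directed graph whose edges join consecutive layers. It has one sink, which is reachable from every vertex. Its first-layer vertices are the *inputs*. Each layer has a fixed set of names, assigned to its vertices by a uniformly random bijection, independently across layers. We denote the whole naming by $\pi$.

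The *view* of a vertex is the named subgraph on that vertex and all vertices with a path to it. A vertex does not otherwise know its position.

The input named $i$ holds an independent fair coin $X_i\in\{\pm1\}$, which is its message. A *code* gives every other vertex a $B$-bit message, as a deterministic function of its view and the messages of its in-neighbors. We write $X(Z)=\sum_{i\in Z}X_i$.

Fix $\varepsilon$, let $n$ be large, and put

$$B=\lceil n^c\rceil,\quad L=\lceil\log_2^2 n\rceil,\quad K=B+L^2+L,\quad R=512(K+2)K^2. \tag{1}$$

All merge graphs below have $n^{O(1)}$ vertices. For a random variable $W$, write

$$W\preceq a\quad\text{if}\quad \mathbb E(|W|-a)_+\le n^{O(1)}2^{-L}.$$

The constants depend only on $\varepsilon$ and never on the code. They remain bounded because the lemmas below are nested only a bounded number of times. The relation $\preceq$ is preserved by conditional expectation, and its bounds add under sums.

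A merge graph is *$a$-hard* if, for every code, the sink's message $M$ satisfies

$$\mathbb E\Big[\sum\nolimits_i X_i\ \Big|\ \pi,M\Big]\preceq a.$$

This conditional expectation is the score of $M$ with respect to a common bias of the coins. So an $a$-hard graph passes Fisher information at most $a^2+o(1)$.

### C. Hiding the Shared Sources

The first lemma says that a short message cannot treat a hidden random subset of its inputs differently from the rest. Its bounds are free of any polynomial factor in the number of inputs.

**Lemma 2.** *Let $X$ be uniform on $\{\pm1\}^A$, where $2|A|+1\le2^L$. Let $M$ be a randomized function of $X$ with at most $2^B$ values. Independently, let $C$ contain each element of $A$ independently with probability $1/R$. Put*

$$\sigma_i=1-R\,\mathbf 1[i\in C],\qquad m_i=\mathbb E[X_i\mid C,M,X_{C\setminus\{i\}}].$$

*With probability at least $1-4\cdot2^{-L}$,*

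$$\sum_{i\in A}m_i^2\le600K,\qquad \Big|\sum_{i\in A}\sigma_im_i\Big|\le301RK. \tag{2}$$

*Proof:* See Appendix C. □

### D. Hardness Amplification

Let $G$ be a merge graph with $b$ inputs. Let $G^0$ be a single vertex. Let $G^{\ell+1}$ be a copy of $G$ whose inputs are the sinks of $b$ disjoint copies of $G^\ell$. The copies of $G^\ell$ inside $G^h$ are the *nodes of height $\ell$* of a complete $b$-ary tree.

We obtain $G[h,D]$ from $G^h$ by adding a new input layer. Each tree node $g$ receives a *block* $Z_g$ of $D$ new inputs. Every member of $Z_g$ is joined to every height-zero node in the subtree of $g$.

Let $M_g$ be the message of the sink of $g$. Let $\mathcal A_g$ be the $\sigma$-field generated by $\pi$ and the coins in the blocks of the strict ancestors of $g$. In $G^h$ there are no blocks, and $\mathcal A_g$ is generated by $\pi$.

No vertex in $g$ can tell the block $Z_g$ from the block of its parent. Consequently, a bias on the $b$ blocks of the children looks almost the same as a bias on the single block of their parent.

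**Lemma 3.** *Suppose $R-1$ divides $D$. If $g$ has children $g_1,\dots,g_b$ in $G[h,D]$, then $\Delta_g=\sum_jX(Z_{g_j})-X(Z_g)$ satisfies*

$$\mathbb E[\Delta_g\mid\mathcal A_g,M_g]\preceq1501\,b^2RK.$$

*Proof:* See Appendix D. □

This bound does not depend on $D$. Moreover, $\Delta_g$ involves only coins that are used nowhere outside $g$. We call such coins *private* to $g$. The hardness of $G$ controls how private signals accumulate.

**Lemma 4.** *Let $G$ be $a$-hard, and let $g$ have children $g_1,\dots,g_b$ in $G^h$ or $G[h,D]$. Let $W_j$ be a linear combination of the private coins of $g_j$. Suppose its coefficients are given, for every $j$, by the same function of the naming of $g_j$ and its private inputs. If $\mathbb E[W_j\mid\mathcal A_{g_j},M_{g_j}]\preceq\alpha$ for all $j$, where $\alpha\le n^{O(1)}$, then*

$$\mathbb E\Big[\sum\nolimits_jW_j\ \Big|\ \mathcal A_g,M_g\Big]\preceq2a\alpha.$$

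*Proof:* See Appendix E. □

**Proposition 3.** *Let $G$ be $a$-hard with $b\ge B^5$ inputs, where $a\le b$ is an integer. Let $h$ be a constant and $D=(R-1)a^{2h}$. Then $G[h,D]$ is $b^4a^h$-hard, and its number of inputs $b'$ satisfies $b^ha^{2h}\le b'\le b^{3h+1}$.*

*Proof:* Since $RK=O(B^4)$, the bound in Lemma 3 is at most $b^3$. Let $S_\ell$ be the sum of the coins in all blocks of height $\ell$. Then $S_{\ell-1}-S_\ell$ is the sum of $\Delta_g$ over the nodes of height $\ell$. Applying Lemma 4 at heights $\ell+1,\dots,h$ gives

$$\mathbb E[S_{\ell-1}-S_\ell\mid\pi,M]\preceq b^3(2a)^h .$$

The root block has $D$ coins, so $S_h\preceq L\sqrt D$ by Hoeffding's inequality. Telescoping gives

$$\mathbb E\Big[\sum_{\ell=0}^hS_\ell\ \Big|\ \pi,M\Big]\preceq(h+1)\big(L\sqrt D+hb^3(2a)^h\big)\le b^4a^h .$$

Finally, $b^hD\le b'\le2b^hD$ and $2R\le b$. □

Up to a power of $b$ that does not depend on $h$, the blocks therefore multiply the number of inputs by $a^{2h}$ without increasing the information bound. Iterating this step drives the exponent to zero.

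### E. Discussions

Theorem 1 limits the total number of bits per contact. It separates online from offline performance for all codes when $d\lceil\log_2(2n+1)\rceil\le n^c$. For larger models it applies to every scheme that handles coordinates, or groups of coordinates, separately with at most $n^c$ bits each. This includes coordinatewise quantized gossip, sketching and network coding. For joint coding across a much larger model, we prove only the square-root bound of Theorem 2, and only for linear codes.

The results are worst-case and asymptotic, and our value of $c(\varepsilon)$ is very small. They do not predict performance on a particular road network. They show that, in this bandwidth range, a useful guarantee for multi-hop merging must restrict the hop count or assume something about mobility.

## VI. Conclusions

This paper has studied how many updates V2V relays can aggregate without knowing future contacts. Two hops lose nothing. Three hops reduce the guarantee of linear codes to about $\sqrt{ns}$. A sufficiently large constant number of hops reduces the guarantee of every code with $n^c$ bits per contact to $n^\varepsilon$. Two questions remain open: the exact exponent for each $H\ge4$, and whether joint coding across very many coordinates can secure a polynomial gain on all networks.

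## Appendix A: Proof of Lemma 1

The excess loss is $\frac12\mathbb E\|w_T-\theta\|^2$. Give the coordinates of $\theta$ independent priors with density $2\cos^2(\pi t)$ on $[-\frac12,\frac12]$. This density has Fisher information $4\pi^2$.

The van Trees inequality [17] gives $\mathbb E(w_{T,j}-\theta_j)^2\ge1/(\bar I_j+4\pi^2)$, where $\bar I_j$ is the prior average of the total information about $\theta_j$. The chain rule for Fisher information gives $\sum_j\bar I_j\le dTN^*$. Summing over $j$ and using convexity proves the lemma.

## Appendix B: Proof of Proposition 2

Put $s'=s-2$, $q=\lfloor(n/s')^{1/(H-1)}\rfloor$ and $k=s'q$. Each vehicle lists the distinct individual updates it holds, in order of arrival. Its *best sum* is the one with the most terms among the sum of its list and the sums it has received.

To another vehicle, it sends its own update, its best sum, and the list entries at a uniformly random set of $s'$ of the positions $1,\dots,k$. To the RSU, it sends its best sum and the sum of those list entries that are not yet in the RSU's running total. The RSU finally uses the largest sum it has.

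Fix a journey for each SOV. The first contact always carries the update. If the last vehicle lists it, the update enters the running total. This settles $H=2$.

In general there are at most $H-2$ middle contacts. At each one, a listed update is forwarded with probability $1/q$, unless its position exceeds $k$. In that case a sum of more than $k$ terms reaches the RSU along the journey. For the analysis, we then let the update pass this and each later middle contact independently with probability $1/q$.

Let $Y$ count the updates that pass all their middle contacts. The RSU has a sum of at least $\min(k,Y)$ terms, and $\mathbb EY\ge n/q^{H-2}\ge k$. Given the past, two updates pass the same contact with probability at most $1/q^2$. Hence the survival events are pairwise nonpositively correlated, and $\operatorname{Var}Y\le\mathbb EY$. The Paley–Zygmund inequality gives $\Pr[Y\ge k/2]\ge1/8$. The expected size is at least $k/16$, which implies the stated bound.

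## Appendix C: Proof of Lemma 2

Write $f=\sum_S\hat f(S)\chi_S$ for the Fourier expansion on the cube. We use the hypercontractive inequalities [18]: for $0\le\tau\le1$ and $p\ge2$,

$$\sum_S\tau^{|S|}\hat f(S)^2\le\|f\|_{1+\tau}^2,\qquad \|f\|_p^2\le\sum_S(p-1)^{|S|}\hat f(S)^2. \tag{3}$$

Put $p=K+2$ and $\lambda=16p$, so that $R=32\lambda K^2$. We exclude four events, each of probability at most $2^{-L}$.

*1) Unlikely restrictions.* A *restriction* is a triple $\rho=(z,I,x_I)$, where $z$ is a message value, $I\subseteq A$, $|I|<L$ and $x_I\in\{\pm1\}^I$. There are at most $2^B(2|A|+1)^L\le2^{K-L}$ restrictions. We say that $\rho$ *occurs* if $M=z$ and $X_I=x_I$. It is *likely* if $\Pr[M=z\mid X_I=x_I]\ge2^{-K}$. Except with probability $2^{-L}$, every restriction that occurs is likely.

For a likely $\rho$, define on $\{\pm1\}^{A\setminus I}$ the function

$$f_\rho(y)=\frac{\Pr[M=z\mid X=(x_I,y)]}{\Pr[M=z\mid X_I=x_I]} .$$

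It has mean one and values in $[0,2^K]$. So (3) with $\tau=1/K$ gives $\sum_SK^{-|S|}\hat f_\rho(S)^2\le4$. For $S\subseteq A\setminus I$, put

$$\nu_\rho(S)=\hat f_\rho(S)^2+\sum_{i\notin S\cup I}\hat f_\rho(S\cup\{i\})^2 .$$

Since $j2^{1-j}\le1$ for all integers $j\ge1$,

$$\sum_S(2K)^{-|S|}\nu_\rho(S)\le4+4K\le8K. \tag{4}$$

*2) Finding a quiet restriction.* Call a likely $\rho$ *quiet* if $I\subseteq C$ and

$$\sum_{\emptyset\ne S\subseteq C\setminus I}\lambda^{|S|}\nu_\rho(S)\le1 .$$

Fix a value of $(M,X)$ for which all occurring restrictions are likely, and index these restrictions by $I$.

A *chain* is a sequence of disjoint nonempty sets $S_1,\dots,S_t$ whose union first reaches size at least $L$ at step $t$. Its weight is $\prod_j\lambda^{|S_j|}\nu_{S_1\cup\dots\cup S_{j-1}}(S_j)$. Let $W$ be the total weight of the chains contained in $C$. If no occurring restriction is quiet, backward induction on the size of the union gives $W\ge1$.

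On the other hand, (4) gives

$$\sum_{S\ne\emptyset}(2\lambda/R)^{|S|}\nu_I(S)\le\frac{4\lambda K}{R}\cdot8K=1 .$$

A chain lies in $C$ with probability $\prod_jR^{-|S_j|}\le2^{-L}\prod_j(2/R)^{|S_j|}$. The same backward induction now gives $\mathbb E_CW\le2^{-L}$. So a quiet restriction occurs, except with probability $2^{-L}$.

*3) Cancellation of the weights.* For a likely $\rho$ and $S\subseteq A\setminus I$, let

$$c_\rho(S)=\sum_{i\notin S\cup I}\sigma_i\hat f_\rho(S\cup\{i\}).$$

The $\sigma_i$ are independent and centered, and each has range $R$. By Hoeffding's inequality,

$$c_\rho(S)^2\le R^2K(|S|+1)\,\nu_\rho(S) \tag{5}$$

fails with probability at most $2e^{-2K(|S|+1)}$. There are at most $2^{Lj}$ sets of size $j$. Hence (5) holds for all likely $\rho$ and all $S$, except with probability $2^{-L}$.

*4) Concentration in the coins.* Fix $C$ satisfying (5). For each quiet $\rho$, whether or not it occurs, and each $i\notin I$, define

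$$U=\sum_{S\subseteq C\setminus I}\hat f_\rho(S)\chi_S(X),\qquad U_i=\sum_{S\subseteq C\setminus(I\cup\{i\})}\hat f_\rho(S\cup\{i\})\chi_S(X).$$

Then $\sum_{i\notin I}\sigma_iU_i=\sum_{S\subseteq C\setminus I}c_\rho(S)\chi_S(X)$. By (3), (5), quietness and $\nu_\rho(\emptyset)\le8K$,

$$\|U-1\|_p\le\tfrac14,\qquad\Big\|\sum U_i^2\Big\|_{p/2}\le9K,\qquad\Big\|\sum\sigma_iU_i\Big\|_p\le3RK .$$

By Markov's inequality, the bounds

$$U\ge\tfrac12,\qquad\sum U_i^2\le36K,\qquad\Big|\sum\sigma_iU_i\Big|\le6RK \tag{6}$$

all hold except with probability $3\cdot2^{-p}$ over the uniform $X$. A union bound over the quiet restrictions costs at most $3\cdot 2^{-p}2^{K-L}\le2^{-L}$.

*Conclusion.* Outside the four events, take a quiet restriction that occurs. Bayes' rule gives $m_i=U_i/U$ for $i\notin C$, and $m_i=U_i/(U-X_iU_i)$ for $i\in C\setminus I$. In the second case $m_iU=U_i(1+m_iX_i)$. Since $|m_i|\le1$, in both cases

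$$|m_i|\le4|U_i|,\qquad|m_i-U_i/U|\le8U_i^2 .$$

Using $|I|<L$, $|\sigma_i|\le R$ and (6), we get $\sum m_i^2\le L+576K$ and $|\sum\sigma_im_i|\le RL+12RK+288RK$. These imply (2).

## Appendix D: Proof of Lemma 3

Divide the positions of $Z_g$ into $R-1$ equal parts, and write $P_j=Z_{g_j}$. Then $\Delta_g$ is the average, over the parts $C$, of

$$\Delta^C=\sum\nolimits_jX(P_j)-(R-1)X(C).$$

Fix $C$, and let $\mathcal F$ be generated by $\mathcal A_g$ and the coins in $Z_g\setminus C$. The message $M_g$ is determined by $\pi$ and $\mathbf M=(M_{g_1},\dots,M_{g_b})$. So it suffices to bound $\mathbb E[\Delta^C\mid\mathcal F,\mathbf M]$.

For $i\in P_j\cup C$, put $m_{j,i}=\mathbb E[X_i\mid\mathcal F,M_{g_j},X_{C\setminus\{i\}}]$. All inputs in $P_j\cup C$ have the same neighbors inside $g_j$. Permuting their names therefore changes no view in $g_j$.

Condition on the other names and on the coins revealed in $\mathcal F$. Then $M_{g_j}$ is a fixed randomized function of the coins named in $P_j\cup C$, and the names in $C$ form a uniformly random subset of relative size exactly $1/R$. This is the distribution in Lemma 2, conditioned on the most likely value of $|C|$. That value has probability at least $1/(2D+1)$. Hence (2) holds for all $j$, except with probability $n^{O(1)}2^{-L}$.

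Given $\mathcal F$ and $X_C$, the children are independent. For $i\in P_j$ this gives $\mathbb E[X_i\mid\mathcal F,\mathbf M,X_C]=m_{j,i}$. For $i\in C$ it gives

$$t_i:=\mathbb E[X_i\mid\mathcal F,\mathbf M,X_{C\setminus\{i\}}]=\frac{e_1+e_3+\cdots}{1+e_2+e_4+\cdots},$$

where $e_r$ is the $r$-th elementary symmetric polynomial in $m_{1,i},\dots,m_{b,i}$.

Let $\mu=\sum_j|m_{j,i}|$. We have $t_i-e_1=(e_3+\cdots)-t_i(e_2+\cdots)$ and $|t_i|\le1$. If $\mu\le1$, this gives $|t_i-e_1|\le\exp(\mu)-1-\mu\le\mu^2$. If $\mu>1$, then $|t_i-e_1|\le1+\mu\le2\mu^2$. In both cases,

$$\Big|t_i-\sum\nolimits_jm_{j,i}\Big|\le2b\sum\nolimits_jm_{j,i}^2 .$$

By the tower property, $\Delta^C$ has the same conditional expectation given $(\mathcal F,\mathbf M)$ as

$$W=\sum_j\sum_{i\in P_j}m_{j,i}-(R-1)\sum_{i\in C}t_i .$$

When (2) holds for all $j$, we have $|W|\le301bRK+1200b^2RK$. In every case $|W|\le n^{O(1)}$. Hence $W\preceq1501b^2RK$, and the lemma follows.

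## Appendix E: Proof of Lemma 4

The *configuration* of a child is the naming of its vertices and private inputs, read on a fixed template. Condition on the following data:

- the coins in the blocks of $g$ and its ancestors, if there are blocks;
- the unordered set of the $b$ configurations;
- the set of names in each non-input layer of the top copy of $G$ in $g$;
- the names of all remaining vertices.

What remains of $\pi$ is a uniform naming of $G$, with the configurations serving as input names. The view of a vertex in the top copy is determined by its view in this named graph $G$.

From now on, index the children by configuration. Their messages $M_j$ are independent of each other and of the remaining naming. Each has a fixed law $\mu_j$. Moreover, $\mathbb E[W_j\mid\mathcal A_{g_j},M_j]=\phi_j(M_j)$ for a fixed function $\phi_j$ with mean zero under $\mu_j$. By conditional independence and the tower property, we may replace $\sum_jW_j$ by $\sum_j\phi_j(M_j)$.

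Truncate $\phi_j$ to $[-\alpha,\alpha]$ and subtract the resulting mean to obtain $\bar\phi_j$. Then $|\bar\phi_j|\le2\alpha$ and $\mathbb E|\phi_j-\bar\phi_j|\le2\,\mathbb E(|\phi_j|-\alpha)_+$. Averaged over the conditioning, the total truncation error is $n^{O(1)}2^{-L}$.

Draw independent messages $M_j^+$ and $M_j^-$ from the laws $(1\pm\bar\phi_j/(2\alpha))\mu_j$. Draw independent fair signs $\xi_j$, and set $M_j=M_j^{\xi_j}$. The messages have the correct joint law, and

$$\mathbb E[\xi_j\mid M_1,\dots,M_b]=\bar\phi_j(M_j)/(2\alpha).$$

Therefore

$$\mathbb E\Big[\sum\nolimits_j\bar\phi_j(M_j)\ \Big|\ \pi,M_g\Big]=2\alpha\,\mathbb E\Big[\sum\nolimits_j\xi_j\ \Big|\ \pi,M_g\Big].$$

For fixed values of all $M_j^\pm$, the top copy runs a code on $G$ with coins $\xi_j$. By hardness and Jensen's inequality, the right side is $\preceq2a\alpha$. Adding the truncation error and removing the extra conditioning proves the lemma.

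## Appendix F: Proof of Theorem 1

*1) A hard graph.* Put $k=\lceil3/\varepsilon\rceil$ and $h=16k(k+1)$. For an $a$-hard graph with $b$ inputs, let $r=\log b/\log(a^2)$. Start with $b=B^5$ inputs joined directly to a sink. This graph is trivially $b$-hard, so $r=1/2$. While $r<k$, apply Proposition 3. The new ratio satisfies

$$r'\ge\frac{h(r+1)}{h+8r}\ge r+1-\frac{8r(r+1)}h\ge r+\frac12 .$$

After at most $2k$ steps we have an $a$-hard graph $G$ with

$$a^2\le b^{1/k},\qquad B^5\le b\le B^{5(3h+1)^{2k}}.$$

Choose $c=1/(10k(3h+1)^{2k})$, so that $b\le n^{1/k}$ for large $n$.

Let $t$ be the least integer with $b^t\ge n$. Then $t$ is bounded in terms of $\varepsilon$, and $b^t\le n^{1+1/k}$. In $G^t$, let $n$ of the input names belong to SOVs and the others to OPVs, whose coins are ignored. Apply Lemma 4 at every height, starting from $\alpha=1$, with coefficient one on SOV names and zero on the others. For every code,

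$$W:=\mathbb E\Big[\sum_{m=1}^nX_m\ \Big|\ \pi,M\Big]\preceq(2a)^t\le2^tn^{1/k}.$$

Since $|W|\le n$, it follows that

$$\mathbb EW^2=O(n^{2/k}). \tag{7}$$

*2) The contacts.* Give each non-input name two OPVs, a *collector* and a *buffer*. An input acts as its own buffer. Give each pair of names $(u,v)$ in consecutive layers one more OPV, a *courier*. Draw $\pi$, and process the layers in order, using a fixed reserved slot for each possible contact:

1. Buffer $u$ transmits to every courier $(u,v)$, whether or not $u\to v$ is an edge.
2. Courier $(u,v)$ transmits to collector $v$ if $u\to v$ is an edge.
3. Collector $v$ transmits to buffer $v$.

Finally, the sink's buffer transmits to the RSU.

The depth of $G^t$ is bounded in terms of $\varepsilon$, and no layer has more than $b^t$ vertices. So there are at most $n^3$ OPVs, and every SOV has a journey of bounded length.

Control information cannot travel backward through the graph. A courier has no contact before step 1 or after step 2, and a non-input buffer has none before step 3. Fix the protocol's randomness. The $B$ bits received by buffer $v$ are then a function of the view of $v$ and the data received by the buffers of its in-neighbors. So the protocol acts as a code, and the RSU learns at most $(\pi,M)$.

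*3) Fisher information.* Fix $\theta$ and a coordinate $j$. A sign with mean $\theta_j+\eta$ can be generated as follows. With probability $|\theta_j|$ it equals $\operatorname{sign}\theta_j$. Otherwise it equals a coin with mean $\eta/(1-|\theta_j|)$.

Reveal these choices, all other coordinates and the protocol's randomness. Their laws do not depend on $\eta$, and revealing them can only increase the information. What remains is a code on the coins, and its score at $\eta=0$ is $W/(1-|\theta_j|)$. By (7),

$$\mathbb E I_{jj}(\theta)\le4\,\mathbb EW^2\le n^\varepsilon$$

for large $n$. Averaging over $j$ proves the first assertion.

*4) Only the last contact random.* Create a collector and a buffer for every possible view in $G^t$. Through separate couriers, connect each view to the views of its in-neighbors. This is a fixed contact sequence. On it, any protocol with fixed randomness again defines a code. Draw $\pi$, and let the buffer of the resulting sink view transmit to the RSU. Steps 1 and 3 apply unchanged.

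## Appendix G: Proof of Theorem 2

Identify a linear measurement with its coefficient vector $x=(x_1,\dots,x_n)\in(\mathbb R^d)^n$, and put $\Sigma_Zx=\sum_{i\in Z}x_i$. If the RSU holds a space $V$ of measurements, then $N=\frac1d\|\Sigma_{[n]}|_V\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.

For every subset of SOVs, create a collector and a buffer. The members of the subset transmit to the collector, which then transmits to the buffer. Fix the protocol's randomness. Each buffer now holds a fixed space of dimension at most $sd$, supported on its subset.

Choose $J$ with $2^J\le\sqrt{n/s}<2^{J+1}$. Partition the SOVs uniformly at random into blocks $Z_g$ of size $2D$, one for each node of a complete binary tree of height $J$, and fewer than $4\cdot2^J$ leftovers. Here $1\le D\le\sqrt{ns}$. Split each block at random into two halves. For each leaf, take the subset consisting of the leftovers and the blocks on its root path, and let its buffer transmit to the RSU. We give the RSU the sum $V$ of the spaces of these buffers.

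Fix a height $\ell<J$ and one of the two halves. Let $\Psi$ be the sum over that half of all blocks of height $\ell$, minus the corresponding sum at height $\ell+1$. We will show that

$$\mathbb E\|\Psi|_V\|_F^2=O(2^Jsd\log n). \tag{8}$$

By telescoping, $\Sigma_{[n]}$ is the sum of the leftover term, $(J+1)\Sigma_{Z_{\rm root}}$, and $O(J^2)$ operators of this form. So (8) gives

$$\mathbb EN=O\big(2^J+(J+1)^2D+J^42^Js\log n\big),$$

which proves the theorem.

*1) Exceptional directions.* For a node $g$ of height $\ell$, let $U_g$ be the sum of the spaces of the leaves in its subtree. Its dimension is at most $r=2^\ell sd$. Let $P$ be the chosen half of $Z_g$, let $P_0$ be the other half, and let $C$ be the chosen half of the parent's block. Given $U_g$ and the set $P_0\cup P\cup C$, the division into these three parts is uniform.

For $i\in P\cup C$, restrict the vectors of $U_g$ to $P_0\cup\{i\}$. By the singular value decomposition, the resulting space has an orthonormal basis whose $i$-components are orthogonal. Their $P_0$-components are then orthogonal too. Let $T_{g,i}\subseteq\mathbb R^d$ be spanned by the $i$-components of squared norm above $1/2$. Let $Y_iu$ be the part of $u_i$ orthogonal to $T_{g,i}$. Then

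$$\|Y_iu\|\le\|u|_{P_0}\|\qquad(u\in U_g).$$

By symmetry among the $D+1$ sources, the squared norms of the $i$-components have expected total at most $r/(D+1)$. Hence

$$\mathbb E\sum_{i\in P\cup C}\dim T_{g,i}\le4r. \tag{9}$$

*2) The remaining directions.* Condition on $P_0$ and on a random matching of $P$ with $C$, taken as unordered pairs. The orientations of the pairs are independent fair signs. Put $\kappa=16\ln n$ and

$$Q(u)=\sum_{i\in P\cup C}\|Y_iu\|^2+\kappa\|u|_{P_0}\|^2 .$$

Work in the Euclidean space $(U_g/\ker Q,\,Q)$. There $\|Y_i^*Y_i\|\le1/\kappa$ and $\|\sum_iY_i^*Y_i\|\le1$. The map $E_g=\sum_PY_i-\sum_CY_i$ therefore satisfies $\mathbb E\|E_g\|_F^2\le2r$.

The operator $A=\sum_CY_i^*Y_i-\sum_PY_i^*Y_i$ is a Rademacher series $\sum_j\pm A_j$ of symmetric matrices, with $\|\sum_jA_j^2\|\le2/\kappa$. Such series satisfy $\mathbb E\operatorname{tr}e^{tA}\le\operatorname{tr}\exp(\frac{t^2}2\sum_jA_j^2)$ [19]. Taking $t=\kappa/4$, the expected number of eigenvalues of $A$ above $1/2$ is at most $re^{-\kappa/16}=r/n$.

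So there is a subspace $U'_g\subseteq U_g$, of expected codimension at most $r/n$, on which $\sum_C\|Y_iu\|^2\le\sum_P\|Y_iu\|^2+Q(u)/2$. Rearranging gives

$$Q(u)\le2\kappa\|u|_{Z_g}\|^2\qquad(u\in U'_g). \tag{10}$$

*3) Combining siblings.* Let $V'=\sum_gU'_g$. Write $x\in V'$ as $\sum_gu_g$ with $u_g\in U'_g$. Then $x=u_g$ on $Z_g$. On the parent block of siblings $g$ and $g'$, we have $x=u_g+u_{g'}$.

Let $P'$ be the chosen half of $Z_{g'}$. Let $\Pi_i$ be the orthogonal projection onto $T_{g,i}$ for $i\in P$, onto $T_{g',i}$ for $i\in P'$, and onto $T_{g,i}+T_{g',i}$ for $i\in C$. Put $\Gamma_g=E_g+\sum_{i\in C}\Pi_iY_i$, and define $\Gamma_{g'}$ in the same way. Direct substitution gives

$$(\Sigma_P+\Sigma_{P'}-\Sigma_C)x=\Big[\sum_{i\in P\cup P'}\Pi_ix_i-\sum_{i\in C}\Pi_ix_i\Big]+\Gamma_gu_g+\Gamma_{g'}u_{g'} .$$

Sum this identity over the sibling pairs. The brackets use disjoint sets of sources. By (9), their sum has expected squared Frobenius norm $O(2^Jsd)$.

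In the norm $Q$, we have $\|\Gamma_g\|_F^2\le2\|E_g\|_F^2+2\sum_{i\in C}\operatorname{rank}\Pi_i$, which has mean $O(r)$. By (10), $\Gamma_gu_g$ is a linear function of $x|_{Z_g}$ with expected squared Frobenius norm $O(\kappa r)$. The blocks $Z_g$ are disjoint, so these bounds add. Hence $\mathbb E\|\Psi|_{V'}\|_F^2=O(\kappa2^Jsd)$.

Finally, $V'$ has expected codimension at most $2^Jsd/n$ in $V$, and $\|\Psi\|^2\le n$. The orthogonal complement of $V'$ in $V$ thus contributes at most $2^Jsd$. This proves (8).
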